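\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\def\cC{\mathcal C}
\def\cK{\mathcal K}
\def\cP{\mathcal P}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\def\cU{\mathcal U}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\clco}{\operatorname{cl\,co}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}

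\title{Separation of Polynomial Co-Radiant Sets without Regularity: Critical Degrees in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo-Padial proved a Bishop--Phelps type separation theorem for regular co-radiant sets. We determine up to which degree regularity can be dropped from that theorem for co-radiant sets given by finitely many strict polynomial inequalities in a real Banach space \(X\). If \(X\) is reflexive, let \(m\in\{2,3,\dots,\infty\}\) be the least degree of a continuous polynomial on \(X\) that is not weakly sequentially continuous; otherwise let \(m=1\). The least degree of a counterexample is exactly \(m+1\). For systems of inequalities \(P>1\) with \(P\) homogeneous and nonnegative, it is exactly \(2m\). If the homogeneous polynomials may change sign and \(2\le m<\infty\), it lies between \(2\lceil m/2\rceil+2\) and \(2m\), and both bounds are attained for every such \(m\). On \(\ell_p\), \(1<p<\infty\), it equals \(2\lceil p/2\rceil+2\) under every equivalent norm. The counterexamples we construct also exclude radial-depth error bounds by convex residuals vanishing on the set to be separated.
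\end{abstract}

\section{Introduction}

Co-radiant sets were used by Guti\'errez, Jim\'enez and Novo \cite{GJN} to treat several notions of approximate efficiency at once. Scalarizing these notions leads to the problem of separating two co-radiant sets \(\cC\) and \(\cK\) by a Bishop--Phelps function \(f-\alpha\|\cdot\|\). Sayadi-bander et al.\ \cite{SPKB} considered this problem in finite dimension. Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM25} obtained a separation theorem in normed spaces, assuming that \(\cK\) has a norm-base and that the generated cones have the strict separation property (SSP) of \cite{GMP}. In \cite{GM26} they weakened the norm-base assumption to regularity. Their later paper \cite{GM26b} uses other separating functions, for points, compact sets and sets with a compact set of directions.

In finite dimension regularity is a mild condition. By \cite[Proposition~5.12]{GM26}, every open co-radiant set is regular, and so is in particular every co-radiant set given by finitely many strict polynomial inequalities. In infinite dimension, a single quadratic inequality may already define a nonregular set. We therefore ask whether the separation theorem of \cite{GM26} remains true for polynomial co-radiant sets when regularity is omitted.

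The answer depends on the degree. Let \(X\) be a real Banach space. If \(X\) is reflexive, let \(m\) be the least degree of a continuous polynomial on \(X\) that is not weakly sequentially continuous, with \(m=\infty\) if there is none. If \(X\) is not reflexive, let \(m=1\). The following table gives the least degree of a counterexample for three kinds of finite systems. Here a form is a homogeneous polynomial.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & \(P_i>0\) & \(P_i>1\) & \(P_i>1\)\\[-1mm]
 & polynomials & forms & nonnegative forms\\ \hline
\(X\) not reflexive & \(2\) & \(2\) & \(2\)\\
\(2\le m<\infty\) & \(m+1\) & in \([\,2\lceil m/2\rceil+2,\ 2m\,]\) & \(2m\)\\
\(X\simeq\ell_p\), \(1<p<\infty\) & \(\lceil p\rceil+1\) & \(2\lceil p/2\rceil+2\) & \(2\lceil p\rceil\)\\
\(m=\infty\) & none & none & none
\end{tabular}
\end{center}
Both endpoints of the interval occur for each integer \(m\ge2\). In a Hilbert space, for instance, regularity is superfluous for cubic forms, whereas in \(\ell_2\) it cannot be omitted for quartic ones. In every infinite-dimensional reflexive space the positive results cover nonregular sets, so they are not contained in \cite{GM26}. In the counterexamples we construct, \(\cC\subset\cK\) and the SSP holds, yet the convex hull of \(\cC\) lies in no dilate of \(\cK\). Hence these pairs cannot be separated by changing the norm or by using another concave function.

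Several ingredients have earlier sources. The study of weak sequential continuity through Taylor expansions is standard; see Aron and Dimant \cite{AD}. Our splitting lemma is a polynomial analogue of the Brezis--Lieb lemma \cite{BL}, and the counterexample of degree \(2m\) follows the pattern of Bolza's functional without a minimizer. A dividing line between cubics and quartics also occurs in the finite-dimensional Frank--Wolfe theory \cite{ABS}, where compactness is lost at infinity. Norm attainment of polynomials along maximizing sequences that are not weakly null is studied in \cite{AGPT}. Finally, Castillo, Garc\'ia and Gonzalo \cite{CGG} found Lorentz sequence spaces on which all polynomials are weakly sequentially continuous, and showed that a sum of polynomially null sequences need not be polynomially null. Our space attaining the bound \(2m\) is built in the same spirit.

Section~2 contains the definitions and two examples. Section~3 relates the failure of separation to bounded sequences that escape from every dilate of \(\cK\). Section~4 proves separation in low degree, and Section~5 constructs the counterexamples. Section~6 builds the space attaining the bound \(2m\). Section~7 assembles the main theorem and derives its consequences for error bounds.

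\section{Preliminaries}
\label{sec:preliminaries}

In what follows, \(X\ne\{0\}\) is a real Banach space, with dual \(X^*\), closed unit ball \(B_X\), open unit ball \(B_X^\circ\) and unit sphere \(S_X\). We put \(\cone(A):=\{ta:t\ge0,\ a\in A\}\) and \(t_+:=\max\{t,0\}\). Weak convergence is written \(x_n\rightharpoonup x\), and \((\mathbf e_n)\) denotes the unit vectors of a sequence space.

\subsection*{Co-radiant Sets and Separation}

A nonempty set \(\cK\subset X\setminus\{0\}\) is \emph{co-radiant} if \(t\cK\subset\cK\) for all \(t\ge1\). Following \cite{GM26}, we write \(\cK(\eta):=\eta\cK\) and \(d_\cK:=\dist(0,\cK)\). The \emph{radial profile} of \(\cK\) is \(\rho_\cK(v):=\inf\{t>0:tv\in\cK\}\), \(v\in S_X\). The set \(\cK\) has a \emph{norm-base} if, for some \(t>0\), every ray from the origin that meets \(\cK\) meets \(\cK\cap tS_X\).

For a cone \(H\), let \(H^{-\varepsilon}\) be obtained from \(H\) by deleting the nonzero points of \(\cone((\bd H\cap S_X)+\varepsilon B_X^\circ)\). The set \(\cK\) is \emph{regular} if each nonempty set \(\cK\cap(\cone\cK)^{-\varepsilon}\), \(\varepsilon>0\), has a norm-base. A pair of cones \((C,H)\) has the \emph{SSP} if
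\[
0\notin\cl\Bigl(\co(C\cap S_X)-\co\bigl((\bd H\cap S_X)\cup\{0\}\bigr)\Bigr).
\]

\begin{definition}
\label{def:separated}
A pair \((\cC,\cK)\) of co-radiant sets is \emph{admissible} if \(d_\cC d_\cK>0\), \(\clco(\cC)\cap\intt\cK\ne\varnothing\), and \((\cone\cC,\cone\cK)\) has the SSP. It is \emph{separated} if there are \(f\in S_{X^*}\), \(0<\alpha_1<\alpha_2<1\) and \(\eta_0>0\) such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(\lambda:=\inf\{f(y)-\alpha\|y\|:y\in\cC,\ \alpha\in(\alpha_1,\alpha_2)\}>0\);
\item whenever \(\eta\in(0,\eta_0)\), \(\alpha\in(\alpha_1,\alpha_2)\), \(y'\notin\intt\cK(\eta)\) and \(y\in\clco\cC\),
\[
f(y')-\alpha\|y'\|<\frac{\eta}{\eta_0}\lambda<\lambda<f(y)-\alpha\|y\|.
\]
\end{enumerate}
We call \(\cK\) \emph{universally separated} if every admissible pair \((\cC,\cK)\) is separated.
\end{definition}

\noindent In this terminology, \cite[Theorem~6.1]{GM26} says that regular co-radiant sets are universally separated. Note that (b) forces
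\begin{equation}
\label{eq:hull}
\clco\cC\subset\cK(\eta)\qquad\forall\eta\in(0,\eta_0).
\end{equation}

\subsection*{Polynomial Co-radiant Sets}

A \emph{form of degree} \(d\ge1\) is a function \(x\mapsto A(x,\dots,x)\), where \(A\) is a bounded symmetric \(d\)-linear form on \(X\). A \emph{polynomial} is a constant plus a finite sum of forms. Thus polynomials are uniformly continuous on bounded sets. We abbreviate ``weakly sequentially continuous'' to \emph{wsc}.

If \(X\) is reflexive, let \(m(X)\in\{2,3,\dots,\infty\}\) be the least degree of a polynomial on \(X\) that is not wsc. Otherwise set \(m(X):=1\). For \(1<p<\infty\), polynomials on \(\ell_p\) of degree less than \(p\) are wsc \cite{Pel}, while \(\sum_ix_i^{\lceil p\rceil}\) is not. Hence \(m(\ell_p)=\lceil p\rceil\). Tsirelson's original space \(T^*\) is reflexive and all its polynomials are wsc \cite{AAD}, so \(m(T^*)=\infty\).

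\begin{definition}
\label{def:classes}
For \(d\ge1\), consider the following classes, where \(k\in\N\) is arbitrary:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\cP_d\) consists of the co-radiant sets \(\{P_1>0,\dots,P_k>0\}\), where the \(P_i\) are polynomials of degree at most \(d\);
\item \(\cH_d\) consists of the nonempty sets \(\{P_1>1,\dots,P_k>1\}\), where the \(P_i\) are forms of degree at most \(d\);
\item \(\cN_d\) consists of the sets in (ii) with all \(P_i\ge0\) on \(X\).
\end{enumerate}
The \emph{critical degree} \(\kappa_\cP(X)\) is the least \(d\) such that some member of \(\cP_d\) is not universally separated, or \(\infty\) if there is no such \(d\). We define \(\kappa_\cH(X)\) and \(\kappa_\cN(X)\) in the same way.
\end{definition}

\noindent Since \(\cN_d\subset\cH_d\subset\cP_d\),
\begin{equation}
\label{eq:order}
\kappa_\cP(X)\le\kappa_\cH(X)\le\kappa_\cN(X).
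\end{equation}

\subsection*{Basic Examples}

The interiors of the sets in \cite[Examples~2.7 and~2.8]{GM26} are \(\{x>1,\ y>1\}\in\cH_1\) and \(\{xy>1,\ x+y>1\}\in\cH_2\). Their regularity is an instance of a general fact.

\begin{example}
\label{ex:finite}
If \(\dim X<\infty\), every member of every \(\cP_d\) is regular.
\end{example}

\begin{proof}
Such a set is open, so it generates a solid cone and has an upper semicontinuous radial profile. In finite dimension these two properties imply regularity \cite[Proposition~5.12]{GM26}.
\end{proof}

\noindent This statement characterizes finite dimension.

\begin{example}
\label{ex:nonregular}
If \(\dim X=\infty\), some member of \(\cN_2\) is not regular.
\end{example}

\begin{proof}
Take a linearly independent sequence \((h_k)\subset B_{X^*}\), and set \(Q:=\sum_k2^{-k}h_k^2\), \(E:=\bigcap_k\ker h_k\) and \(\cK:=\{Q>1\}\). Then \(H:=\cone\cK=(X\setminus E)\cup\{0\}\) and \(\bd H\subset E\). Since \(E\) has infinite codimension, Riesz's lemma gives unit vectors \(v_n\in\bigcap_{k\le n}\ker h_k\) with \(\dist(v_n,E)\ge1/2\). A unit vector \(t(u+b)\) with \(t>0\), \(u\in E\cap S_X\) and \(\|b\|<1/4\) lies within \(1/3\) of \(E\). Hence \(v_n\in H^{-1/4}\). As \(\rho_\cK(v_n)=Q(v_n)^{-1/2}\ge2^{n/2}\), the set \(\cK\cap H^{-1/4}\) has no norm-base.
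\end{proof}

\section{Escaping Sequences and Failure of Separation}
\label{sec:escaping}

We first reduce the separation problem to a question about bounded sequences.

\begin{definition}
A sequence \((x_n)\) \emph{escapes} \(\cK\) if, for each \(t>0\), one has \(tx_n\notin\cK\) for all sufficiently large \(n\).
\end{definition}

\begin{lemma}
\label{lem:reduction}
Let \(\cK\) be an open co-radiant set that is not universally separated. Then there are a closed bounded convex set \(V\) and \(r>0\) such that
\[
V+rB_X\subset\cone(\cK)\setminus\{0\}
\]
and some sequence in \(V\) escapes \(\cK\).
\end{lemma}

\begin{proof}
Let \((\cC,\cK)\) be admissible and not separated, and put \(H:=\cone\cK\). The SSP and the Hahn--Banach theorem give \(f\in S_{X^*}\) and \(0\le\beta<\gamma\le1\) with \(f\le\beta\) on \(\bd H\cap S_X\) and \(f\ge\gamma\) on \(\cone(\cC)\cap S_X\). The convex set \(U:=\{x:f(x)>\beta\|x\|\}\) misses \(\bd H\). The inequalities \(f(y)\ge\gamma\|y\|\) and \(f(y)\ge\gamma d_\cC\) pass from \(\cC\) to \(\clco\cC\), so \(\clco\cC\subset U\). Thus \(U\) meets \(H\), and \(U\subset H\setminus\{0\}\) by connectedness.

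Choose \(\beta<\alpha_1<\alpha_2<\gamma\), and set
\[
V:=\{x\in B_X:f(x)\ge\alpha_1\},\qquad r:=(\alpha_1-\beta)/3.
\]
The function \(f-\beta\|\cdot\|\) is \(2\)-Lipschitz and at least \(3r\) on \(V\). Hence \(V+rB_X\subset U\).

Suppose that \(MV\subset\cK\) for some \(M>0\). The number \(\lambda\) in (a) equals \(\inf_\cC(f-\alpha_2\|\cdot\|)\), so \(\lambda\ge(\gamma-\alpha_2)d_\cC>0\). By concavity and continuity, \(f-\alpha_2\|\cdot\|\ge\lambda\) on \(\clco\cC\). This gives the last inequality in (b). Set \(\eta_0:=\lambda/M\). If \(\alpha>\alpha_1\) and \(f(y')-\alpha\|y'\|\ge\eta\lambda/\eta_0=\eta M>0\), then \(\|y'\|\ge\eta M\) and \(y'/\|y'\|\in V\). By co-radiance, \(y'\in\cK(\eta)=\intt\cK(\eta)\). This gives the first inequality in (b), so \((\cC,\cK)\) is separated, a contradiction.

Hence there are \(x_n\in V\) with \(nx_n\notin\cK\). By co-radiance, \((x_n)\) escapes \(\cK\).
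\end{proof}

\noindent All the counterexamples will come from the following partial converse. Given \(g\in X^*\), write
\[
D_R:=\{x\in X:g(x)=1,\ \|x\|\le R\}.
\]

\begin{lemma}
\label{lem:failure}
Let \(\cK\) be an open co-radiant set with \(d_\cK>0\), and let \(0<R<R'\). Assume that \(D_{R'}\subset\cone\cK\) and that a sequence \((x_n)\subset D_R\) escapes \(\cK\). Then there is an open co-radiant set \(\cC\subset\cK\) such that \((\cC,\cK)\) is admissible and
\begin{equation}
\label{eq:strong}
\co\cC\not\subset\cK(\eta)\qquad\forall\eta>0.
\end{equation}
In particular, \(\cK\) is not universally separated.
\end{lemma}

\begin{proof}
Choose \(R<R_1<R'\), and set \(W:=\{x:R_1g(x)>\|x\|\}\) and \(\cC:=\cK\cap W\). The open set \(\{x:R'g(x)>\|x\|\}\) contains \(W\) and lies in \(\cone\cK\). Hence \(\cone\cC=W\cup\{0\}\), and \(g\le1/R'\) on \(\bd(\cone\cK)\cap S_X\). Since \(g>1/R_1\) on \(\cone(\cC)\cap S_X\), the SSP holds. The other two conditions for admissibility follow from \(\varnothing\ne\cC\subset\cK=\intt\cK\).

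Fix \(y_0\in\cC\). Since \(R_1g(x_n)-\|x_n\|\ge R_1-R\), there is \(t>0\) such that \(c_n:=tx_n-y_0\in W\) for all \(n\). For each \(n\), choose \(\mu_n\in(0,1)\) so small that \(c_n/\mu_n\in\cC\). Then
\[
tx_n=(1-\mu_n)\frac{y_0}{1-\mu_n}+\mu_n\frac{c_n}{\mu_n}\in\co\cC.
\]
For any \(\eta>0\), we have \(tx_n\notin\cK(\eta)\) when \(n\) is large. This proves \eqref{eq:strong}, which is incompatible with \eqref{eq:hull}.
\end{proof}

\section{Separation in Low Degree}
\label{sec:positive}

In this section we rule out escaping sequences when the degree is small. The polynomials involved need not be wsc. We use instead the margin \(r\) in Lemma~\ref{lem:reduction}, which allows us to perturb an escaping sequence inside \(\cone\cK\).

\subsection{General Polynomial Inequalities}

Here it suffices to push the sequence slightly away from its weak limit.

\begin{proposition}
\label{prop:general}
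Let \(d\) be an integer with \(1\le d\le m(X)\). Then every member of \(\cP_d\) is universally separated.
\end{proposition}

\begin{proof}
Suppose that \(\cK=\{P_1>0,\dots,P_k>0\}\) is a counterexample. Take \(V\), \(r\) and an escaping sequence \((x_n)\subset V\) from Lemma~\ref{lem:reduction}. Let \(T_i\) be the homogeneous part of degree \(d\) of \(P_i\), possibly zero. If \(x\in\cone(\cK)\setminus\{0\}\), then \(P_i(tx)>0\) for all large \(t\). Hence
\begin{equation}
\label{eq:leading}
T_i\ge0\quad\text{on }V+rB_X.
\end{equation}

Let \(d=1\). Then \eqref{eq:leading} gives \(T_i\ge r\|T_i\|\) on \(V\), and \(P_i\) is a positive constant if \(T_i=0\). Thus \(tV\subset\cK\) for large \(t\), a contradiction.

Let \(d\ge2\). Then \(X\) is reflexive, and polynomials of degree less than \(d\) are wsc. Passing to a subsequence, write \(x_n=w+z_n\) with \(w\in V\), \(z_n\rightharpoonup0\) and \(T_i(z_n)\to c_i\) for each \(i\). For fixed \(y\), the polynomials \(h\mapsto P_i(y+h)-T_i(h)\) and \(h\mapsto T_i(y+h)-T_i(h)\) have degree less than \(d\). Therefore
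\[
P_i(tx_n)\to P_i(tw)+c_it^d,\qquad T_i(w+az_n)\to T_i(w)+c_ia^d
\]
for all \(t,a\in\R\). For \(a>1\) close to \(1\) we have \(w+az_n\in V+rB_X\), so \(T_i(w)+c_ia^d\ge0\) by \eqref{eq:leading}.

If \(c_i\ge0\), then \(P_i(tw)+c_it^d>0\) for large \(t\), because \(tw\in\cK\). If \(c_i<0\), the same holds because the coefficient of \(t^d\) is \(T_i(w)+c_i>T_i(w)+c_ia^d\ge0\). Fix \(t>0\) that works for all \(i\). Then \(tx_n\in\cK\) for all large \(n\), a contradiction.
\end{proof}

\subsection{Homogeneous Inequalities and Asymptotic Splitting}

In this subsection, \(m:=m(X)\) satisfies \(2\le m<\infty\). Fix a free ultrafilter \(\cU\) on \(\N\). For a polynomial \(P\), a point \(w\) and a weakly null sequence \(z=(z_n)\), set
\[
\Delta(z):=\Delta_{P,w}(z):=\lim_{n,\cU}P(w+z_n)-P(w).
\]
Below degree \(2m\), the contributions of two weakly null perturbations add up.

\begin{lemma}
\label{lem:splitting}
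Let \(\deg P\le d<2m\), and let \(z,z'\) be weakly null sequences. Then \(t\mapsto\Delta(tz)\) is a polynomial of degree at most \(d\) divisible by \(t^m\), and
\[
\lim_{n,\cU}\lim_{k,\cU}P(w+z_n+z'_k)=P(w)+\Delta(z)+\Delta(z').
\]
\end{lemma}

\begin{proof}
Expand \(P(y+h)=P(y)+\sum_{j=1}^dP_j(y,h)\), where \(P_j\) is \(j\)-homogeneous in \(h\) and has degree at most \(d-j\) in \(y\). Put \(L_j(y):=\lim_{k,\cU}P_j(y,z'_k)\). A pointwise ultralimit of uniformly bounded multilinear forms is a bounded multilinear form. Hence \(L_j\) is a polynomial of degree at most \(d-j\). If \(j<m\), then \(L_j=0\), because \(P_j(y,\cdot)\) is wsc. Thus
\[
\lim_{k,\cU}P(y+tz'_k)=P(y)+\sum_{m\le j\le d}t^jL_j(y).
\]
Taking \(y=w\) proves the first assertion, since \(z'\) is arbitrary. For \(j\ge m\) we have \(d-j<m\), so \(L_j\) is wsc. Taking \(t=1\) and \(y=w+z_n\), and passing to the limit, proves the second.
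\end{proof}

\noindent A counterexample of degree less than \(2m\) must therefore have a special shape.

\begin{lemma}
\label{lem:shape}
Let \(d<2m\), and suppose that \(\cK=\{P_1>1,\dots,P_k>1\}\in\cH_d\) is not universally separated. Then there are \(P\in\{P_1,\dots,P_k\}\), \(w\in X\), \(r>0\) and a weakly null sequence \(z\) such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\Delta(z)=-P(w)<0\);
\item \(\Delta(tz)\ge\Delta(z)\) for all \(t\) near \(1\);
\item \(\Delta(z')\ge0\) for every weakly null sequence \(z'\) in \(rB_X\);
\item \(P\) takes a negative value on \(X\).
\end{enumerate}
\end{lemma}

\begin{proof}
Take \(V\), \(r\) and an escaping sequence \((x_n)\subset V\) from Lemma~\ref{lem:reduction}. By homogeneity, every \(P_i\) is positive on \(V+rB_X\). If \(\inf_nP_i(x_n)>0\) for all \(i\), then some \(t>0\) satisfies \(tx_n\in\cK\) for all \(n\), which is impossible. Passing to a subsequence, we may thus assume that \(P(x_n)\to0\) for some \(P=P_i\), and that \(x_n=w+z_n\) with \(w\in V\) and \(z_n\rightharpoonup0\). This gives (i).

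For \(t\) near \(1\), all the points \(w+tz_n\) lie in \(V+rB_X\). Hence \(P(w)+\Delta(tz)\ge0\), which is (ii). By (i) and Lemma~\ref{lem:splitting},
\[
\lim_{n,\cU}\lim_{k,\cU}P(x_n+z'_k)=\Delta(z')
\]
for every weakly null sequence \(z'\). If \(z'\) lies in \(rB_X\), the left side is nonnegative, which gives (iii). If \(z'=z\), the right side is negative, which gives (iv).
\end{proof}

\begin{proposition}
\label{prop:forms}
Let \(2\le m=m(X)<\infty\). Then every member of \(\cN_{2m-1}\) and every member of \(\cH_{2\lceil m/2\rceil+1}\) is universally separated.
\end{proposition}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:shape}(iv). For the second, put \(e:=2\lceil m/2\rceil\), and note that \(e+1<2m\). Suppose that \(\cH_{e+1}\) contains a counterexample. With the notation of Lemma~\ref{lem:shape}, set \(q(t):=\Delta(tz)\).

By Lemma~\ref{lem:splitting}, \(q\) is divisible by \(t^m\) and has degree at most \(e+1\). It is nonzero by (i) and nonnegative near \(0\) by (iii). Its lowest-order term therefore has even degree and a positive coefficient. Hence \(q(t)=ct^e+c't^{e+1}\) with \(c>0\). By (i), \(c+c'<0\). Thus \(c'<0\) and
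\[
q'(1)=e(c+c')+c'<0.
\]
This contradicts (ii).
\end{proof}

\section{Polynomial Co-radiant Sets without Separation}
\label{sec:negative}

\subsection{Counterexamples of Degrees \texorpdfstring{\(m+1\) and \(2m\)}{m+1 and 2m}}

Both counterexamples are built from the same data.

\begin{lemma}
\label{lem:data}
Let \(m=m(X)<\infty\). There are \(g\in X^*\), a form \(T\) of degree \(m\), a nonnegative form \(Q\) of degree \(2\), and a bounded sequence \((x_n)\) such that
\[
g(x_n)=1,\qquad T(x_n)\to1,\qquad Q(x_n)\to0,\qquad\{Q=0\}\subset\{T=0\}.
\]
\end{lemma}

\begin{proof}
Assume first that \(X\) is reflexive. There are a polynomial \(P\) of degree \(m\), a point \(y\) and \(z_n\rightharpoonup0\) with \(P(y+z_n)\not\to P(y)\). Let \(T_0\) be the homogeneous part of degree \(m\) of \(P\). Since \(h\mapsto P(y+h)-T_0(h)\) is wsc, \(T_0(z_n)\not\to0\). Passing to a subsequence and multiplying \(T_0\) by a constant, we get \(T_0(z_n)\to1\).

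Every separable subspace of a reflexive space lies in a separable complemented subspace \cite{Lin}. Let \(\pi\) be a bounded projection with separable range containing \((z_n)\), and let \((h_k)\subset B_{X^*}\) separate the points of \(\pi X\). Choose \(u\in X\) and \(g\in X^*\) with \(g(u)=1\). Define \(Lx:=\pi(x-g(x)u)\) and
\[
x_n:=u+z_n-g(z_n)u,\qquad T:=T_0\circ L,\qquad Q:=\sum_k2^{-k}(h_k\circ L)^2.
\]
Then \(g(x_n)=1\) and \(\|Lx_n-z_n\|\to0\), so \(T(x_n)\to1\) and \(Q(x_n)\to0\). If \(Q(x)=0\), then \(Lx=0\), and hence \(T(x)=0\).

Assume now that \(X\) is not reflexive, so that \(m=1\). By the Eberlein--\v Smulian theorem, \(X\) has a closed separable nonreflexive subspace \(Y\). Choose a countable set \(G\subset B_{X^*}\) with \(\|y\|=\sup_{h\in G}|h(y)|\) on \(Y\), and put \(Z:=X/\bigcap_{h\in G}\ker h\). The quotient map is isometric on \(Y\), so there is \(\zeta\in Z^{**}\setminus Z\).

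Regard \(G\) as a subset of \(Z^*\). It separates the points of \(Z\), so its common kernel in \(Z\oplus\R\zeta\) has dimension at most one. Adding one functional, we obtain a sequence \((g_k)\subset Z^*\) that separates the points of \(Z\oplus\R\zeta\). Choose \(g\in Z^*\) with \(\zeta(g)=1\), and set
\[
h_k:=g_k-\zeta(g_k)g,\qquad Q:=\sum_k2^{-k}(1+\|h_k\|)^{-2}h_k^2,\qquad T:=g.
\]
If \(Q(z)=0\), every \(g_k\) annihilates \(z-g(z)\zeta\). Then \(z=g(z)\zeta\), which forces \(g(z)=0\). By Goldstine's theorem, there is a bounded sequence \((z_n)\subset Z\) with \(g(z_n)\to1\) and \(h_k(z_n)\to\zeta(h_k)=0\) for each \(k\). After rescaling, \(g(z_n)=1\) and \(Q(z_n)\to0\). Finally, lift \((z_n)\) to a bounded sequence in \(X\), and compose \(g\), \(T\) and \(Q\) with the quotient map.
\end{proof}

\begin{proposition}
\label{prop:counter}
Let \(m=m(X)<\infty\), and take \(g\), \(T\), \(Q\) from Lemma~\ref{lem:data}. The sets
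\[
\cK_1:=\{g>1,\ g^{m-1}Q+g^m-2T>0\},\qquad
\cK_2:=\{(g^m-T)^2+Q^m>1\}
\]
belong to \(\cP_{m+1}\) and \(\cN_{2m}\), respectively. Both satisfy the hypotheses of Lemma~\ref{lem:failure}.
\end{proposition}

\begin{proof}
For \(t>0\), we have \(tx\in\cK_1\) if and only if
\[
tg(x)>1\quad\text{and}\quad t\,g(x)^{m-1}Q(x)+g(x)^m-2T(x)>0.
\]
These conditions persist when \(t\) increases, so \(\cK_1\) is co-radiant. Let \(g(x)=1\). Either \(Q(x)>0\), or \(Q(x)=T(x)=0\), and in both cases \(tx\in\cK_1\) for large \(t\). At \(x=x_n\), with \(t\) fixed, the left side of the second condition tends to \(-1\). Hence \((x_n)\) escapes \(\cK_1\).

The form \(P:=(g^m-T)^2+Q^m\) is nonnegative and has degree \(2m\). If \(P(x)=0\), then \(Q(x)=0\), so \(T(x)=0\) and \(g(x)=0\). Thus \(\{g=1\}\subset\cone\cK_2\). Since \(P(x_n)\to0\), the sequence \((x_n)\) escapes \(\cK_2\).

Both sets are open and at positive distance from the origin. Take \(R:=\sup_n\|x_n\|\) and any \(R'>R\).
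\end{proof}

\begin{example}
In the Hilbert space \(\R\times\ell_2\), with points \((t,z)\), we may take \(g=t\), \(T=\|z\|^2\), \(Q=\sum_i2^{-i}z_i^2\) and \(x_n=(1,\mathbf e_n)\). Hence the set
\[
\Bigl\{(t,z):\ (t^2-\|z\|^2)^2+\Bigl(\sum_i2^{-i}z_i^2\Bigr)^2>1\Bigr\}
\]
is not universally separated, although its radial profile is finite and continuous on the whole unit sphere.
\end{example}

\subsection{A Counterexample Given by a Sign-changing Form}

By Lemma~\ref{lem:shape}(iv), a counterexample in \(\cH_{2m-1}\) needs a form that changes sign. This form must nevertheless be positive on a Bishop--Phelps cone of the given norm. We arrange this by counting how many coordinates of a bounded vector can be close to \(1\).

\begin{proposition}
\label{prop:signchanging}
Let \(X\) be reflexive and let \(e\ge2\) be even. Assume that \((a_i)\subset X^*\) satisfies
\[
\inf_i\|a_i\|>0,\qquad\sum_ia_i(x)^e\le\|x\|^e\quad\forall x\in X.
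\]
Then there is a form \(P\) of degree \(e+2\) such that \(\{P>1\}\) satisfies the hypotheses of Lemma~\ref{lem:failure}.
\end{proposition}

\begin{proof}
Fix \(g\in X^*\) and \(u\in X\) with \(g(u)=1\). Let \(\nu(R)\) be the largest integer \(N\ge1\) with the following property: for all \(\delta>0\) and \(i_0\in\N\), some \(x\in D_R\) satisfies \(|a_i(x)-1|<\delta\) for at least \(N\) indices \(i\ge i_0\). Put \(\nu(R):=0\) if no \(N\) has this property. Then \(\nu\) is nondecreasing and \(\nu(R)\le R^e\).

Choose a bounded sequence \((u_i)\) with \(a_i(u_i)=1\). The points \(u_i':=u_i+(1-g(u_i))u\) lie in a single set \(D_{R_0}\), and \(a_i(u_i')\to1\) because \(a_i(u)\to0\). Thus \(\nu(R_0)\ge1\). Since \(\nu\) takes finitely many values on \([R_0,R_0+1]\), there are \(R<R'\) with
\[
\nu(R)=\nu(R')=:N\ge1.
\]
As \(\nu(R')<N+1\), there are \(\delta\in(0,1)\) and \(i_0\) such that
\begin{equation}
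\label{eq:count}
\#\{i\ge i_0:|a_i(x)-1|<2\delta\}\le N\qquad\forall x\in D_{R'}.
\end{equation}
As \(\nu(R)=N\), there are \(x_n\in D_R\) and \(N\)-element sets \(F_n\subset\N\) with \(\min F_n\to\infty\) and \(\max_{i\in F_n}|a_i(x_n)-1|\to0\). We may assume that \(x_n\rightharpoonup w\) and, after increasing \(i_0\), that \(|a_i(w)|<\delta\) for \(i\ge i_0\).

Set \(b_i(x):=a_i(x-g(x)w)\). The map \(x\mapsto(b_i(x))_i\) is a bounded operator into \(\ell_e\). Moreover, \(b_i(x_n)\to0\) for each \(i\), and
\begin{equation}
\label{eq:peak}
\max_{i\in F_n}|b_i(x_n)-1|\to0.
\end{equation}
We pass to a subsequence inductively. Take \(\min F_1\ge i_0\), and choose the \(n\)-th term so far out that \(\min F_n>\max F_{n-1}\) and
\[
\sum_{i\in F_1\cup\dots\cup F_{n-1}}b_i(x_n)^e<\frac1n,\qquad
\sum_{i\ge\min F_n}b_i(x_{n-1})^e<\frac1n.
\]
With \(I:=\bigcup_nF_n\), this gives
\begin{equation}
\label{eq:offpeak}
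\sum_{i\in I\setminus F_n}b_i(x_n)^e\le\frac2n.
\end{equation}

Let \(M:=e/\delta+1/\delta^2\) and
\[
q(t):=t^e\bigl(M(t-1)^2+e(t-1)-1\bigr).
\]
Then \(q(1)=-1\), and \(q(t)\ge0\) whenever \(|t-1|\ge\delta\). For \(t\ge0\), the arithmetic--geometric mean inequality gives \(q(t)\ge et^{e+1}-(e+1)t^e\ge-1\). Hence \(q\ge-1\) on \(\R\). Define
\[
P:=Ng^{e+2}+\sum_{i\in I}(1-2^{-i})\,b_i^e\bigl(M(b_i-g)^2+e\,g\,(b_i-g)-g^2\bigr).
\]
By H\"older's inequality in \(\ell_e\), this is a form of degree \(e+2\). On \(\{g=1\}\),
\[
P(x)=N+\sum_{i\in I}(1-2^{-i})\,q(b_i(x)).
\]

Let \(x\in D_{R'}\). A term of the sum can be negative only if \(|b_i(x)-1|<\delta\), and then \(|a_i(x)-1|<2\delta\). By \eqref{eq:count} there are at most \(N\) such terms, and each exceeds \(-1\). Hence \(P(x)>0\), so \(D_{R'}\subset\cone\{P>1\}\).

At \(x=x_n\), the terms with \(i\in F_n\) have sum tending to \(-N\), by \eqref{eq:peak}. The other terms have sum tending to \(0\), by \eqref{eq:offpeak} and the boundedness of \(q(t)/t^e\) on bounded sets. Thus \(P(x_n)\to0\), and \((x_n)\) escapes \(\{P>1\}\).
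\end{proof}

\section{A Reflexive Space with the Largest Critical Degree}
\label{sec:space}

We now show that, in some spaces, allowing a change of sign does not lower the critical degree. Fix an integer \(m\ge3\), and put \(p:=2m\) and \(\varepsilon:=1/p\). Our space is a sum of \(m\) Lorentz-type sequence spaces whose weights take turns growing quickly.

Let \(s_0:=0\) and \(s_\nu:=\nu!\) for \(\nu\ge1\). For \(1\le j\le m\), define \(\varphi^j_0:=1\) and, for \(s_{\nu-1}\le k<s_\nu\),
\[
\varphi^j_{k+1}:=
\begin{cases}
2^{1-\varepsilon}\varphi^j_k,&\nu\equiv j\pmod m,\\
2^{\varepsilon}\varphi^j_k,&\text{otherwise}.
\end{cases}
\]
Then \(2^{\varepsilon k}\le\varphi_k^j\le2^{(1-\varepsilon)k}\), and
\begin{equation}
\label{eq:weights}
\prod_{j=1}^m\varphi^j_k=2^{k+(m-2)\varepsilon k},\qquad
\varphi^j_{s_\nu}\le2^{s_{\nu-1}+\varepsilon s_\nu}\quad\text{if }\nu\not\equiv j\pmod m.
\end{equation}
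For \(x\in c_0\), let \(x^*\) be the nonincreasing rearrangement of \((|x_i|)\), and set
\[
A_k(x):=2^{-k}\sum_{i\le2^k}x_i^*,\qquad
\|x\|_{(j)}:=\Bigl(\sum_{k\ge0}\bigl(\varphi^j_kA_k(x)\bigr)^p\Bigr)^{1/p}.
\]
Let \(Y_j:=\{x\in c_0:\|x\|_{(j)}<\infty\}\). Each \(A_k\) is a monotone, rearrangement-invariant norm on \(c_0\), and \(A_k\le A_0=\|\cdot\|_\infty\). We have
\begin{equation}
\label{eq:fundamental}
x^*_{2^k}\le\|x\|_{(j)}/\varphi^j_k,\qquad
\|\mathbf 1_F\|_{(j)}\le3\varphi^j_s\quad\text{if }|F|=2^s.
\end{equation}
The second estimate follows from \(\varphi^j_kA_k(\mathbf 1_F)\le2^{-\varepsilon|k-s|}\varphi^j_s\).

By Fatou's lemma, \(Y_j\) is a Banach space. By dominated convergence, \((\mathbf e_n)\) is a basis of \(Y_j\). This basis is boundedly complete: a scalar sequence with bounded truncations lies in \(c_0\) by \eqref{eq:fundamental}, and then in \(Y_j\) by monotone convergence.

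\begin{lemma}
\label{lem:upper}
Let \((z_n)\) be a bounded, coordinatewise null sequence in \(Y_j\), and let \(\delta>0\). After passing to a subsequence, there are \(y_n\in Y_j\) and \(C>0\) such that \(\|z_n-y_n\|_{(j)}\le\delta\) and
\[
\Bigl\|\sum_{n\in F}\pm y_n\Bigr\|_{(j)}\le C\varphi^j_s
\]
for all signs, all integers \(s\ge0\) and all \(F\subset\N\) with \(|F|=2^s\).
\end{lemma}

\begin{proof}
By a gliding hump argument, at the cost of an error \(\delta/2\) we may assume that the \(z_n\) have finite, pairwise disjoint supports. Put \(b:=\sup_n\|z_n\|_{(j)}\). We may also assume that \(z_n^*\to\xi\) coordinatewise. Then \(\xi\in Y_j\), by \eqref{eq:fundamental} and Fatou's lemma. Choose \(L\in\N\) with \(\|\xi\mathbf 1_{(L,\infty)}\|_{(j)}\le\delta/4\), and pass to a subsequence with
\[
\|(z_n^*-\xi)\mathbf 1_{[1,L+n]}\|_{(j)}\le\frac{\delta}{4n}.
\]
Write \(z_n=u_n+r_n+v_n\), where \(u_n\) carries the \(L\) coordinates of largest modulus, \(r_n\) the next \(n\), and \(v_n\) the rest. Then \(\|r_n\|_{(j)}\le\delta/2\) and \(\|v_n\|_\infty\le\xi_{L+n}+\delta/(4n)\to0\). Set \(y_n:=u_n+v_n\).

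A signed sum of \(2^s\) of the vectors \(u_n\) has at most \(L2^s\) nonzero coordinates, each of modulus at most \(b\). By \eqref{eq:fundamental}, its norm is at most \(3Lb\varphi_s^j\).

The vectors \(\omega_n:=(\varphi^j_kA_k(v_n))_{k\ge0}\) are bounded in \(\ell_p\) and coordinatewise null. Along a subsequence they are a summable perturbation of a disjointly supported sequence, so \(\|\sum_{n\in F}\omega_n\|_{\ell_p}\le C'|F|^{1/p}\). By the triangle inequality for each \(A_k\),
\[
\Bigl\|\sum_{n\in F}\pm v_n\Bigr\|_{(j)}\le\Bigl\|\sum_{n\in F}\omega_n\Bigr\|_{\ell_p}\le C'2^{\varepsilon s}\le C'\varphi_s^j.
\]
Adding the two estimates proves the lemma.
\end{proof}

\noindent When one summand is omitted, forms of degree less than \(2m\) vanish asymptotically.

\begin{lemma}
\label{lem:omit}
Let \(1\le l\le m\), and let \(T\) be a form of degree \(d<2m\) on \(\bigoplus_{j\ne l}Y_j\). Then \(T(z_n)\to0\) for every bounded, coordinatewise null sequence \((z_n)\) in this space.
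\end{lemma}

\begin{proof}
Otherwise we may assume that \(|T(z_n)|\ge2c>0\) for all \(n\). Apply Lemma~\ref{lem:upper} to each component in turn, with \(\delta\) small. We obtain vectors \(y_n\) with \(|T(y_n)|\ge c\) and
\[
\Bigl\|\sum_{n\le2^s}\pm y_n\Bigr\|\le C\max_{j\ne l}\varphi^j_s\qquad\forall s\ge0.
\]
Let \(A\) be the \(d\)-linear form associated with \(T\), let \(\sigma_n\) be the sign of \(T(y_n)\), and let \(\theta_n^i\) be independent uniform random signs. With all sums over \(n\le2^s\),
\[
\sum_n|T(y_n)|=\mathbb E\,A\Bigl(\sum_n\sigma_n\theta^1_n\cdots\theta^{d-1}_ny_n,\ \sum_n\theta_n^1y_n,\ \dots,\ \sum_n\theta_n^{d-1}y_n\Bigr).
\]
Take \(s=s_\nu\) with \(\nu\equiv l\pmod m\). By \eqref{eq:weights},
\[
c\,2^{s_\nu}\le\|A\|\,C^d\,2^{ds_{\nu-1}+d\varepsilon s_\nu}.
\]
This fails for large \(\nu\), because \(d\varepsilon<1\) and \(s_{\nu-1}/s_\nu\to0\).
\end{proof}

\begin{proposition}
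\label{prop:space}
The space \(X:=Y_1\oplus\dots\oplus Y_m\) is reflexive and satisfies \(m(X)=m\). In this space, every member of \(\cH_{2m-1}\) is universally separated.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:omit} with \(d=1\), bounded block sequences in each \(Y_j\) are weakly null. Thus the basis of \(Y_j\) is shrinking. A space with a shrinking, boundedly complete basis is reflexive \cite{James}, so \(X\) is reflexive.

For \(x^j\in Y_j\), the rearrangement inequality, \eqref{eq:weights} and \eqref{eq:fundamental} give
\[
\sum_i\prod_j|x^j_i|\le\sum_{k\ge0}2^k\prod_j(x^j)^*_{2^k}
\le\Bigl(\sum_{k\ge0}2^{-(m-2)\varepsilon k}\Bigr)\prod_j\|x^j\|_{(j)}.
\]
Hence \(\sum_i\prod_jx_i^j\) is a form of degree \(m\) on \(X\). It equals \(1\) along the weakly null sequence \((\mathbf e_n,\dots,\mathbf e_n)\), so \(m(X)\le m\).

Let \(P\) be a polynomial of degree less than \(2m\), let \(w\in X\), and let \(z\) be a weakly null sequence. Write \(z=z^1+\dots+z^m\), where \(z^j\) is a weakly null sequence in \(Y_j\). The function
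\[
\psi(t_1,\dots,t_m):=\Delta_{P,w}(t_1z^1+\dots+t_mz^m)
\]
is a polynomial on \(\R^m\) of degree at most \(\deg P\). Lemma~\ref{lem:omit}, applied to the homogeneous parts of \(P(w+\cdot)-P(w)\), shows that \(\psi\) vanishes on each hyperplane \(\{t_l=0\}\). Thus \(t_1\cdots t_m\) divides \(\psi\). If \(\deg P<m\), then \(\psi=0\), and so \(\Delta_{P,w}(z)=0\). As this applies to every subsequence of \(z\), we get \(P(w+z_n)\to P(w)\). Hence \(m(X)=m\).

Finally, suppose that some member of \(\cH_{2m-1}\) is not universally separated, and take \(P\), \(w\), \(z\) from Lemma~\ref{lem:shape}. By part (iii) of that lemma, \(\psi\ge0\) near the origin. Hence \(\partial\psi/\partial t_l\) vanishes on \(\{t_l=0\}\) near the origin, and therefore on that whole hyperplane. It follows that \((t_1\cdots t_m)^2\) divides \(\psi\). Since \(\deg\psi<2m\), we conclude that \(\psi=0\). This contradicts \(\psi(1,\dots,1)=\Delta(z)<0\).
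\end{proof}

\section{The Critical Degree Theorem and Variational Consequences}
\label{sec:main}

We can now combine the positive results with the counterexamples.

\begin{theorem}[Critical degrees for separation without regularity]
\label{thm:main}
Let \(X\ne\{0\}\) be a real Banach space, and let \(m:=m(X)\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\kappa_\cP(X)=m+1\) and \(\kappa_\cN(X)=2m\). In particular, all three critical degrees equal \(2\) if \(X\) is not reflexive, and all three are infinite if \(m=\infty\).
\item If \(2\le m<\infty\), then
\[
2\lceil m/2\rceil+2\le\kappa_\cH(X)\le2m.
\]
For each integer \(m\ge2\), each of the two bounds is attained by a separable reflexive space with \(m(X)=m\).
\item If \(X\) is isomorphic to \(\ell_p\), \(1<p<\infty\), then
\[
\kappa_\cP(X)=\lceil p\rceil+1,\qquad
\kappa_\cH(X)=2\lceil p/2\rceil+2,\qquad
\kappa_\cN(X)=2\lceil p\rceil.
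\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:general} gives \(\kappa_\cP(X)\ge m+1\). By \eqref{eq:order}, this also gives \(\kappa_\cN(X)\ge2m\) when \(m\in\{1,\infty\}\). For \(2\le m<\infty\), Proposition~\ref{prop:forms} gives \(\kappa_\cN(X)\ge2m\) and \(\kappa_\cH(X)\ge2\lceil m/2\rceil+2\). For \(m<\infty\), Proposition~\ref{prop:counter} and Lemma~\ref{lem:failure} give \(\kappa_\cP(X)\le m+1\) and \(\kappa_\cN(X)\le2m\). Together with \eqref{eq:order}, this proves (i) and the inequalities in (ii).

Let \(X\) be isomorphic to \(\ell_p\). Then \(m=\lceil p\rceil\), and \(e:=2\lceil m/2\rceil=2\lceil p/2\rceil\ge p\). The coordinate functionals, multiplied by a small positive constant, satisfy the hypotheses of Proposition~\ref{prop:signchanging}. Hence \(\kappa_\cH(X)\le e+2\), and (iii) follows.

By (iii), the lower bound in (ii) is attained by \(\ell_m\). The upper bound is attained by \(\ell_2\) if \(m=2\), and by the space of Proposition~\ref{prop:space} if \(m\ge3\).
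\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, \(X\) is reflexive if and only if every member of \(\cN_2\) is universally separated. In that case so is every member of \(\cP_2\cup\cH_3\), including the nonregular set of Example~\ref{ex:nonregular}. In Tsirelson's space \(T^*\), regularity can be dropped in every degree, although it already fails in degree \(2\).
\end{remark}

\noindent The same degrees govern the radial-depth error bound of \cite[Proposition~7.7]{GM26}. The radial depth of \(y\in X\) is \(\delta_\cK(y):=\sup\{\eta>0:y\in\cK(\eta)\}\), with \(\sup\varnothing=0\). Call a convex function \(G:X\to[0,\infty)\) a \emph{convex residual} for \((\cC,\cK)\) if it vanishes on \(\cC\) and there are \(\eta_0,c>0\) such that
\[
\bigl(\eta_0-\delta_\cK(y)\bigr)_+\le c\,G(y)\qquad\forall y\in X.
\]

\begin{corollary}
\label{cor:residual}
Let \(m:=m(X)\).
\begin{enumerate}[label=\textup{(\roman*)}]
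\item Let \(\cK\) belong to \(\cP_d\), \(\cH_d\) or \(\cN_d\), with \(d\) less than the corresponding critical degree. Then every admissible pair \((\cC,\cK)\) has a convex residual of the form \((\lambda-f+\alpha\|\cdot\|)_+\).
\item If \(m<\infty\), each of the classes \(\cP_{m+1}\) and \(\cN_{2m}\) contains a set \(\cK\) for which some admissible pair \((\cC,\cK)\), with \(\cC\subset\cK\), has no convex residual. The same holds for \(\cH_{2\lceil p/2\rceil+2}\) if \(X\) is isomorphic to \(\ell_p\), \(1<p<\infty\).
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We argue as in \cite[Proposition~7.7]{GM26}. The pair is separated. For \(\alpha\in(\alpha_1,\alpha_2)\), condition (b) gives
\[
\delta_\cK(y)\ge\eta_0\min\Bigl\{1,\frac{f(y)-\alpha\|y\|}{\lambda}\Bigr\}\qquad\forall y\in X.
\]
This is the required bound, with \(c=\eta_0/\lambda\). The residual vanishes on \(\cC\) by (a).

(ii) A convex residual vanishes on \(\co\cC\). Hence \(\delta_\cK\ge\eta_0\) on \(\co\cC\), and \(\co\cC\subset\cK(\eta_0/2)\) by co-radiance. For the sets of Propositions~\ref{prop:counter} and~\ref{prop:signchanging}, this contradicts \eqref{eq:strong}.
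\end{proof}

\section{Conclusions and Future Research}

For co-radiant sets given by finitely many strict polynomial inequalities in a Banach space, regularity can be removed from the separation theorem of \cite{GM26} exactly up to degree \(m(X)\). For nonnegative forms it can be removed exactly up to degree \(2m(X)-1\), and for arbitrary forms on \(\ell_p\), \(1<p<\infty\), exactly up to degree \(2\lceil p/2\rceil+1\).

For arbitrary forms on a general space, the two bounds in Theorem~\ref{thm:main}(ii) coincide when \(m(X)\in\{2,3\}\). When \(4\le m(X)<\infty\) they differ and both occur, so \(\kappa_\cH(X)\) is not a function of \(m(X)\). We have no formula for it in this range. In particular, we do not know whether it is always even, or whether it is invariant under isomorphisms.

\begin{thebibliography}{99}

\bibitem{GJN}
C.~Guti\'errez, B.~Jim\'enez and V.~Novo.
A unified approach and optimality conditions for approximate solutions of vector optimization problems.
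\emph{SIAM J. Optim.} 17 (2006), 688--710.

\bibitem{SPKB}
A.~Sayadi-bander, L.~Pourkarimi, R.~Kasimbeyli and H.~Basirzadeh.
Coradiant sets and \(\varepsilon\)-efficiency in multiobjective optimization.
\emph{J. Global Optim.} 68 (2017), 587--600.

\bibitem{GM25}
F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial.
Nonlinear separation theorems for co-radiant sets and optimality conditions for approximate and proper approximate solutions in vector optimization.
arXiv:2503.10193, 2025.

\bibitem{GMP}
F.~Garc\'ia-Casta\~no, M.~\'A.~Melguizo-Padial and G.~Parzanese.
Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization.
arXiv:2401.07352.

\bibitem{GM26}
F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial.
Separation of regular co-radiant sets via inner approximating sequences, radial profile functions and applications to optimization.
arXiv:2607.10727, 2026.

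\bibitem{GM26b}
F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial.
Directional fineness for radiant and co-radiant sets: separation and quantitative approximation.
arXiv:2610.25141, 2026.

\bibitem{AD}
R.~Aron and V.~Dimant.
Sets of weak sequential continuity for polynomials.
\emph{Indag. Math.} 13 (2002), 287--299.

\bibitem{BL}
H.~Brezis and E.~Lieb.
A relation between pointwise convergence of functions and convergence of functionals.
\emph{Proc. Amer. Math. Soc.} 88 (1983), 486--490.

\bibitem{ABS}
V.~G.~Andronov, E.~G.~Belousov and V.~M.~Shironin.
On solvability of the problem of polynomial programming (in Russian).
\emph{Izv. Akad. Nauk SSSR Tekhn. Kibernet.} 4 (1982), 194--197.

\bibitem{AGPT}
R.~M.~Aron, D.~Garc\'ia, D.~Pellegrino and E.~V.~Teixeira.
Reflexivity and non-weakly null maximizing sequences.
arXiv:1906.02162, 2019.

\bibitem{CGG}
J.~M.~F.~Castillo, R.~Garc\'ia and R.~Gonzalo.
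Banach spaces in which all multilinear forms are weakly sequentially continuous.
\emph{Studia Math.} 136 (1999), 121--145.

\bibitem{Pel}
A.~Pe{\l}czy\'nski.
A property of multilinear operations.
\emph{Studia Math.} 16 (1957), 173--182.

\bibitem{AAD}
R.~Alencar, R.~M.~Aron and S.~Dineen.
A reflexive space of holomorphic functions in infinitely many variables.
\emph{Proc. Amer. Math. Soc.} 90 (1984), 407--411.

\bibitem{Lin}
J.~Lindenstrauss.
On nonseparable reflexive Banach spaces.
\emph{Bull. Amer. Math. Soc.} 72 (1966), 967--970.

\bibitem{James}
R.~C.~James.
Bases and reflexivity of Banach spaces.
\emph{Ann. of Math.} 52 (1950), 518--527.

\end{thebibliography}

\end{document}
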